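# Model-Based Learning of Optimal Policies for Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in a restless bandit with $N$ fully observed arms of $J$ types with unknown transitions, along a single trajectory of length $T$. The benchmark is the optimal policy of the $N$-arm problem, and our assumptions concern one arm at a time. When a fixed fraction of the arms is activated and $T\ge JN$, we obtain rates that are minimax optimal in $J$, $N$ and $T$ up to logarithms. For communicating arms with self-loops, the rate is $\sqrt{JNT}$. For arms that are only communicating and aperiodic, an additional term of order $T$, independent of $N$, is sufficient and in general necessary. This term disappears if the learner may miss the budget by a single activation. We need neither indexability, nor a global attractor, nor a bound on the diameter of the joint system. One algorithm, `CLOVI`, attains all these rates, and it runs in polynomial time for a fixed number of types and states.

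## 1 Introduction

A restless bandit consists of $N$ two-action Markov decision processes (MDPs), called arms, that compete for $M$ activations per time step. When the parameters are known, the usual approach is Whittle's index policy [1]. When they are unknown, one can learn the indices. Charles-Rebuffé, Gast and Gaujal [2] do so at rate $O(1/\sqrt T)$ with a model-based method. Their first open question is how to learn online, with many arms, when rewards matter.

Learning the indices does not settle this question. Indices may fail to exist, and the index policy may lose a constant fraction of the optimal reward [3]. Treating the bandit as one large MDP does not settle it either. Besides the exponential number of states, regret bounds depend on the diameter or the bias span of that MDP. The budget can make these quantities very large or infinite even when each arm is easy to control [4]. The issue is whether a mistake on one arm can be repaired without disturbing the others.

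We show that it can, and we determine the cost. The table summarizes our regret bounds for $T\ge JN$. When $J=N$ they hold for all $T$. Hidden constants depend only on single-arm parameters and on $M/N$.

| | Assumption on each arm | Budget of the learner | Regret |
|---|---|---|---|
| I | communicating, with self-loops | same as the benchmark | $\tilde O(\sqrt{JNT})$ |
| II | communicating, aperiodic | same as the benchmark | $\tilde O(\sqrt{JNT})+O(T)$ |
| III | communicating, aperiodic | off by at most one | $\tilde O(\sqrt{JNT})$ |
| IV | unichain, aperiodic when passive | at most $M$, as the benchmark | $\tilde O(\sqrt{JNT})$ |

**Related work.** A first line of work learns index or index-like policies. Akbarzadeh and Mahajan [5] bound the Bayesian regret against the Whittle policy under a strong ergodicity condition. See also [6, 7], and [8] for sample complexity in weakly coupled MDPs. A guarantee obtained by comparison with Whittle's relaxation carries the gap of that relaxation, which can be of order $\sqrt N$ per step [9]. Our loss per step is zero in settings I, III and IV, and bounded in setting II.

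A second line competes with the optimal policy. `UCRL2` [10] pays for the size of the joint state space. Algorithms for factored MDPs [11, 12] avoid this, but their bounds involve the diameter or the "factored span" of the joint MDP. The result of Xu and Tewari [11] is the closest to our learning step. To our knowledge, no regret bound polynomial in $N$ was known in settings I–III.

We borrow three ideas. Optimism with doubling episodes comes from [10]. Truncating value iteration comes from `SCAL` [13], which truncates the span, whereas we truncate the Lipschitz constant. Letting real arms follow simulated ones comes from Hong, Xie, Chen and Wang [14], who *assume* that an arm resynchronizes with its simulated copy when both take the same actions. Settings I–III do not imply that assumption. We instead build the resynchronization from activations borrowed from randomly chosen arms.

**Contributions.** Our first contribution is a bound, uniform in $N$ and $T$, on the cost of disturbing one arm (Theorem 1). The second and main one is the regret bound (Theorem 3). The third consists of matching lower bounds (Theorems 5 and 6). As a separate result, we answer another question of [2]: the bound $2^S$ on the number of steps of their algorithm `EWISC` is tight up to a factor 4.

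**Roadmap.** Section 2 defines the model. Section 3 studies the sensitivity of the optimal value. Section 4 presents and analyzes `CLOVI`, and Section 5 contains the lower bounds. Appendix A constructs the repair schemes, and Appendix B treats `EWISC`.

## 2 Definition of the learning problem

### 2.1 The $N$-arm bandit model

All arms have a state space $\mathcal S$ of size $S\ge2$ and actions $0$ (passive) and $1$ (active). Arm $i$ has a known type $j(i)\in\{1,\dots,J\}$. Type $j$ has unknown transition matrices $P^0_j,P^1_j$ and, as in [2], known rewards $r^a_j(s)$, which we take in $[0,1]$. Identical arms correspond to $J=1$ and arbitrary arms to $J=N$.

Fix $1\le M\le N-1$ and let $\alpha:=\min(M,N-M)/N$. The set $\mathbb A\subset\{0,1\}^N$ of joint actions is either $\{a:\sum_i a_i=M\}$ or $\{a:\sum_i a_i\le M\}$. Our results cover both unless stated otherwise. We write $\mathbb A^+$ for the set of actions that differ from an element of $\mathbb A$ in at most one coordinate.

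In configuration $x\in\mathcal S^N$, action $a$ earns $R(x,a):=\sum_i r^{a_i}_{j(i)}(x_i)$, and the arms then move independently. We write $Pu(x,a)$ for the expectation of a function $u$ at the next configuration. The Hamming distance between configurations is $d(x,y)$, and "Lipschitz" always refers to $d$.

### 2.2 Regret

Let $V_T(x)$ be the largest expected reward over $T$ steps from $x$, among all policies that know the model and use $\mathbb A$. The learner observes the configurations $X_t$ and chooses actions $A_t$. Its regret is
$$\mathrm{Reg}(T):=V_T(X_0)-\mathbb E\sum_{t=0}^{T-1}R(X_t,A_t).$$
Our upper bounds also hold with the benchmark $\max_yV_T(y)$. By subadditivity, this is at least $T$ times the optimal long-run average reward.

### 2.3 Assumptions on the arms

**Definition 1.** An arm is *$p$-lazy* if $P^a(s,s)\ge p$ for all $s,a$, and the graph with edges $\{(s,s'):\max_aP^a(s,s')\ge p\}$ is strongly connected.

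Every communicating arm with self-loops under both actions is $p$-lazy for some $p>0$. This includes every communicating continuous-time arm controlled at regular epochs. Such arms may be multichain and non-indexable.

**Definition 2.** An arm has *rendezvous time* at most $\tau$ if, from each initial state, some randomized policy satisfies, for every fixed sequence of states $y_1,\dots,y_\tau$,
$$\mathbb P(\text{the arm is in state }y_t\text{ at time }t\text{ for some }1\le t\le\tau)\ge7/8 .$$

Suppose that from each state some policy gives every state probability at least $\mu$ at time $H$. Repeating such policies shows that one can take
$$\tau= H\lceil3/\mu\rceil.\tag{1}$$
In particular, $\tau$ is finite whenever $(P^0+P^1)/2$ is irreducible and aperiodic.

We denote the learner's action set by $\mathbb A'$ and consider four settings.

- **I.** All arms are $p$-lazy, and $\mathbb A'=\mathbb A$.
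- **II.** All arms have rendezvous time at most $\tau$, and $\mathbb A'=\mathbb A$.
- **III.** All arms have rendezvous time at most $\tau$, and $\mathbb A'=\mathbb A^+$.
- **IV.** Each arm is unichain (every stationary policy has one recurrent class), the recurrent class of $P^0$ is aperiodic, and all positive transition probabilities are at least $p$. Here $\mathbb A'=\mathbb A=\{a:\sum_ia_i\le M\}$.

## 3 Sensitivity of the optimal value

### 3.1 Preliminaries

For $C\ge1$, define the Bellman operator and the clipping operator
$$\mathcal Bu(x):=\max_{a\in\mathbb A'}\{R(x,a)+Pu(x,a)\},\qquad \Pi u(x):=\min_{x'}\{u(x')+C\,d(x,x')\}.$$
Both are monotone and commute with adding constants. Moreover, $\Pi u$ is $C$-Lipschitz and $\Pi u\le u$. The *clipped value* is $W_T:=(\Pi\mathcal B)^T0$.

It is the value of a game in which, before each step, an adversary may move any arms to other states, paying the player $C$ per arm moved. The next theorem says that a constant price is enough to compensate the player.

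**Theorem 1.** *In each setting there are constants $C_0\ge1$ and $\eta\ge0$ such that, for all $C\ge C_0$ and all $T,x,y$,*
$$W_T(x)\ \ge\ V_T(y)-C\,d(x,y)-\eta T.\tag{2}$$

- *In setting I, $\eta=0$ and $C_0$ depends only on $S,p,\alpha$.*
- *In setting II, $\eta=5K$ and $C_0=40K\tau$, where $K:=\lceil\alpha^{-1}\ln(16\tau)\rceil$.*
- *In setting III, $\eta=0$ and $C_0=40K\tau$.*
- *In setting IV, $\eta=0$ and $C_0$ depends only on $S,p$.*

Since $W_T\le V_T$ when $\mathbb A'=\mathbb A$, we get the following.

**Corollary 1.** *In settings I and IV, $|V_T(x)-V_T(y)|\le C_0\,d(x,y)$ for all $T,x,y$. In particular, the span of $V_T$ is at most $C_0N$.*

### 3.2 Twins and repair schemes

To prove (2), the player simulates a *virtual system*. It starts from $y$, follows an optimal policy for $V_T(y)$, and has its own randomness. Nothing in the real system affects it. Its $i$-th arm is the *twin* of real arm $i$. A real arm is *mismatched* if its state differs from that of its twin.

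At each step, a real arm is either *tied* or *free*. A tied arm takes the action of its twin. If it is also in the state of its twin, it makes the same transition. Every other real transition uses independent private noise. These choices will depend only on the past and on the current virtual action. Hence, given the past, the real arms move independently with the correct kernels.

**Definition 3.** An *$(L,\kappa,b)$-repair scheme*, with $\kappa\ge1$, plays actions in $\mathbb A'$ in rounds of $L$ steps. If a round starts with $m$ mismatched arms, the scheme *releases* at most $\kappa m$ arms, including the mismatched ones. All other arms stay tied during the round. If $D$ is the number of moves of the adversary in the round, and $m'$ is the number of mismatched arms at its end, then
$$\mathbb E[m'\mid\text{past}]\le m/2+b+\kappa\,\mathbb E[D\mid\text{past}].\tag{3}$$

**Lemma 2.** *If an $(L,\kappa,b)$-repair scheme exists, then (2) holds with $\eta=2\kappa b$ for all $C\ge3\kappa^2L$.*

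*Proof.* Start the real system at $x$. At time $t$, let the adversary move $X_t$ to a configuration $X'_t$ that attains the minimum in $\Pi\mathcal BW_{T-t-1}(X_t)$. Whatever the action $A_t\in\mathbb A'$,
$$W_{T-t}(X_t)\ge C\,d(X_t,X_t')+R(X'_t,A_t)+PW_{T-t-1}(X_t',A_t).$$
Let $D_{\rm tot}$ be the total number of moves. Summing and taking expectations gives
$$W_T(x)\ge C\,\mathbb ED_{\rm tot}+\mathbb E\sum_{t<T}R(X_t',A_t).\tag{4}$$

Let the player use the scheme. Let $m_k$ be the number of mismatched arms at the start of round $k$, for $0\le k<\lceil T/L\rceil$, so that $m_0=d(x,y)$. Summing (3) over all rounds but the last gives
$$\sum_k\mathbb Em_k\le2m_0+2bT/L+2\kappa\,\mathbb ED_{\rm tot}.$$
An arm that is neither released nor moved during a round earns the same rewards as its twin. Any other arm loses at most $L$ in that round. Therefore
$$V_T(y)-\mathbb E\sum_{t<T}R(X_t',A_t)\le L\Big(\kappa\sum_k\mathbb Em_k+\mathbb ED_{\rm tot}\Big)\le2\kappa Lm_0+2\kappa bT+(2\kappa^2+1)L\,\mathbb ED_{\rm tot}.$$
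Together with (4), this proves (2). ∎

**Sketch of the proof of Theorem 1.** To steer a mismatched arm we borrow actions from helpers, which become mismatched themselves. We know nothing about the optimal policy, so we draw the helpers at random. Whatever the virtual system does, a random team of constant size is likely to contain both an active and a passive twin. It can then supply either action.

One team can repair many arms in turn, so the number of mismatches falls to a constant. This gives setting II. In setting III, the tolerance on the budget repairs the last few arms. In setting I, self-loops let the members of a group wait for each other, so the helpers are repaired as well. Appendix A gives the complete constructions.

The schemes use the true model, but they appear only in the analysis.

## 4 `CLOVI`: learning the optimal policy

### 4.1 Pseudocode

`CLOVI` stands for **CL**ipped **O**ptimistic **V**alue **I**teration. For a triple $e=(j,s,a)$, let $n(e)$ count the observed transitions of arms of type $j$ from state $s$ under action $a$. Put $n^+(e):=\max(1,n(e))$ and
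$$\Lambda:=S+\ln(2JSN^2T^2).$$
Let $B:=1$ if $J\le\sqrt T$, and $B:=\lceil\sqrt T\rceil$ otherwise.

**Algorithm 1** (`CLOVI`, with parameter $C$). Repeat the following episode until time $T$.

1. Freeze the counts $n(e)$. Form the empirical kernels $\hat P$, with arbitrary rows where $n(e)=0$, and set
$$\beta(x,a):=C\sum_i\sqrt{\Lambda/n^+(j(i),x_i,a_i)},\qquad\hat{\mathcal B}u(x):=\max_{a\in\mathbb A'}(R+\beta+\hat Pu)(x,a).$$
2. Compute a $C$-Lipschitz function $h$ and a number $g$ such that
$$g\le\Pi\hat{\mathcal B}h-h\le g+1/T.\tag{5}$$
3. At each step, play an action that attains the maximum in $\hat{\mathcal B}h(X_t)$.
4. End the episode at the first time that is a multiple of $B$ and at which some triple $e$ has been observed at least $n^+(e)$ times during the episode.

Section 4.3 shows how to carry out step 2.

### 4.2 Regret analysis

**Theorem 3.** *In each of the four settings, let $C_0$ and $\eta$ be as in Theorem 1. For $C\ge C_0$, `CLOVI` satisfies*
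$$\mathrm{Reg}(T)\le\eta T+\rho,\qquad\rho:=7C\sqrt{\Lambda SJNT}+33\,CS\Lambda N\min(J,\sqrt T).$$

**Remark 1.** For fixed $C$ and $S$, we have $\rho=\tilde O(N\sqrt T)$ always, and $\rho=\tilde O(\sqrt{JNT})$ when $T\ge JN$. In settings II and III the bound is polynomial in all parameters, for every $M$.

Theorem 3 follows from Theorem 1 with $x=y$ and the next lemma, which makes no assumption on the arms.

**Lemma 4.** *For all arms and all $C\ge1$, `CLOVI` earns at least $\max_yW_T(y)-\rho$ in expectation.*

*Proof.* Call an episode *good* if, for every triple $e$, the empirical row is within total variation $\sqrt{\Lambda/n^+(e)}$ of the true row. We may generate the successive observations of $e$ from an i.i.d. sequence. Apply Hoeffding's inequality with a union bound over the $2^S$ sets of states, the $2JS$ triples and the $NT$ sample sizes. It shows that all episodes are good with probability at least $1-1/(NT)$.

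In a good episode, couple the true and empirical transitions optimally, arm by arm. Since $h$ is $C$-Lipschitz,
$$|Ph-\hat Ph|\le\beta.\tag{6}$$

*Optimism.* By (5) and (6), $\Pi\mathcal Bh\le\Pi\hat{\mathcal B}h\le h+g+1/T$. We have $0\le h-\min h\le CN$, so iterating gives $W_T\le Tg+1+CN$. Thus, in a good episode,
$$g\ge g_0:=\big(\max_yW_T(y)-CN-1\big)/T.$$

*Reward collected.* In a good episode, (5) and (6) also give
$$g_0+h(X_t)\le\hat{\mathcal B}h(X_t)\le(R+2\beta+Ph)(X_t,A_t).$$
Both $h$ and the goodness of the episode are determined by the past. We may therefore replace $Ph(X_t,A_t)$ by $h(X_{t+1})$ in expectation. The terms in $h$ then telescope to at most $CN$ per episode. Since $g_0\le N$, bad episodes contribute at most $1$ in expectation. Writing $Q$ for the number of episodes, we obtain
$$\max_yW_T(y)-\mathbb E\sum_tR(X_t,A_t)\le2\,\mathbb E\sum_t\beta(X_t,A_t)+CN(\mathbb EQ+1)+2.\tag{7}$$

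*Sum of the bonuses.* Fix a triple $e$ whose type has $N_j$ arms. Let $n_k$ be its count before episode $k$, and let $\nu_k:=n_{k+1}-n_k$. Step 4 ensures $\nu_k\le n_k^++N_jB$. We have
$$\min(\nu_k,n_k^+)\big/\sqrt{n_k^+}\le(1+\sqrt2)\big(\sqrt{n_{k+1}}-\sqrt{n_k}\big).$$
The excess $\nu_k-n_k^+$ is at most $N_jB$, and it is positive only when $n^+$ at least doubles. Hence, if $\bar n(e)$ is the final count,
$$\sum_k\nu_k\big/\sqrt{n_k^+}\le(1+\sqrt2)\sqrt{\bar n(e)}+N_jB\sum_{l\ge0}2^{-l/2}.$$
The final counts sum to $NT$. Summing over $e$ and using the Cauchy–Schwarz inequality gives
$$2\sum_t\beta(X_t,A_t)\le C\sqrt\Lambda\,\big(7\sqrt{SJNT}+14SNB\big).$$

*Number of episodes.* Each triple ends at most $1+\log_2(NT)\le1+\Lambda$ episodes, so $Q\le1+2JS(1+\Lambda)$. Also $Q\le\lceil T/B\rceil$. Insert the first bound in (7) if $J\le\sqrt T$, and the second otherwise. In both cases the right-hand side is at most $\rho$. ∎

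### 4.3 Time complexity

For step 2, set $\gamma:=1-1/(2CNT)$ and iterate $u_{k+1}:=\Pi\hat{\mathcal B}(\gamma u_k)$ from $u_0=0$. This map is a $\gamma$-contraction in the sup norm, and every iterate is $C$-Lipschitz. After $O(CNT\log(CNT\Lambda))$ iterations, $\|u_{k+1}-u_k\|_\infty\le1/(4T)$. For $h:=\gamma u_k$, the function
$$\Pi\hat{\mathcal B}h-h=(u_{k+1}-u_k)+(1-\gamma)u_k$$
has span at most $1/T$. Taking $g$ to be its minimum gives (5).

By symmetry, the iterates depend only on the number of arms of each type in each state. There are at most $(N+1)^{JS}$ such count vectors, and at most as many action counts for each. Transition laws are convolutions of multinomials, and $d$ becomes half the $\ell_1$ distance. For fixed $J$ and $S$, `CLOVI` thus uses a number of operations polynomial in $N$, $T$ and $C$.

## 5 Lower bounds

### 5.1 The statistical term

**Theorem 5.** *Let $T\ge2$, let $J$ divide $N$, and let each type have $N/J$ arms. For every learner, even one that ignores the budget, there is an instance with four states per arm and all transition probabilities at least $1/5$ on which*
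$$\mathrm{Reg}(T)\ge\alpha^2\sqrt{JNT}/96.$$

These arms satisfy the assumptions of all four settings, with $p=1/5$ and $\tau=10$.

*Proof.* Let $\varepsilon:=\frac\alpha{12}\sqrt{J/(NT)}$, and draw independent uniform signs $\theta_j$. A state is a pair $(c,z)\in\{\pm1\}\times\{0,1\}$, and its reward is $z$. Under action $a$, an arm of type $j$ draws a new uniform sign $c$ and, independently, a new bit $z$ with mean $1/2+\varepsilon a\theta_jc$, computed from the current sign. The initial signs are also independent and uniform. With $\sigma_i:=\theta_{j(i)}c_i$, the expected reward at the next step is $N/2+\varepsilon\,\mathbb E\sum_ia_i\sigma_i$.

A policy that knows $\theta$ can form $\alpha N$ disjoint pairs of arms and activate, in each pair, one arm with the larger $\sigma_i$. It gives fixed actions to the other arms so as to use exactly $M$ activations. It obtains $\mathbb E\sum_ia_i\sigma_i=\alpha N/2$.

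Now fix all the $\theta$'s but $\theta_j$, and compare the two laws of the learner's history. Each activation of an arm of type $j$ adds at most $16\varepsilon^2$ to their relative entropy. By Pinsker's inequality, their total variation distance is at most $\sqrt{8\varepsilon^2NT/J}\le\alpha/4$. Hence, for each arm $i$ of type $j$ and at each step,
$$\mathbb E[a_i\sigma_i]=\tfrac12\big(\mathbb E_{\theta_j=1}[a_ic_i]-\mathbb E_{\theta_j=-1}[a_ic_i]\big)\le\alpha/4.$$
The regret averaged over instances is thus at least $\varepsilon(T-1)\alpha N/4\ge\alpha^2\sqrt{JNT}/96$. ∎

### 5.2 The linear term

**Theorem 6.** *Let $N=qM$ for an integer $q\ge2$. There are two instances with identical arms, $2q+2$ states and rendezvous time $O(q^2)$, such that every learner restricted to $\mathbb A$ has, on one of them,*
$$\mathrm{Reg}(T)\ge\tfrac12\min(M,q-1)\,(T-1).$$

On these instances Theorem 3 has $\eta=O(q\log q)$. So for $M\ge q$, the dependence of $\eta$ on $\alpha=1/q$ is also optimal up to a logarithm.

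*Proof.* The *working* states $0,\dots,q-1,u,v$ have reward 1. The *broken* states $b_0,\dots,b_{q-1}$ have reward 0. The transitions are as follows.

- State $k\in\{1,\dots,q-1\}$ moves to $k+1\bmod q$ under both actions.
- State $0$ moves to $1$ if active and to $b_0$ if passive.
- A passive broken arm moves to $b_0$. An active one moves from $b_k$ to $b_{k+1}$, and from $b_{q-1}$ to $u$ or $v$ with equal probability.
- One of $u,v$ has the transitions of state $0$ and the other those of state $1$. The two choices give the two instances.

From any state, $q$ passive steps lead to $b_0$. From there, after waiting as needed, any chosen state can be reached at time exactly $3q$ with probability at least $1/2$. Choosing the target uniformly, (1) gives $\tau=O(q^2)$.

Initially there are $M$ arms in each of the states $u,v,2,\dots,q-1$. A policy that knows the instance always activates the $M$ arms that would otherwise break. Hence $V_T=NT$.

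Let $Z_t$ be the learner's number of broken arms. Suppose that a repair ends at time $t$. The previous $q$ steps contain at most $qM=N$ activations, and the repaired arm received $q$ of them. Every other arm that works at time $t$ received at least one, either to survive a full cycle or to finish its own repair. Hence $Z_t\ge q-1$. As $Z_t$ decreases only when a repair ends, $Z_t\ge\min(Z_1,q-1)$ for all $t\ge1$.

The first action has the same law in both instances. For any first action, the two resulting values of $Z_1$ sum to at least $M$. The two values of $\min(Z_1,q-1)$ therefore sum to at least $\min(M,q-1)$, and the claim follows. ∎

## 6 Conclusion

Under assumptions on single arms, the optimal policy of a restless bandit can be learned at rate $\sqrt{JNT}$, which is already necessary without any budget constraint. For general aperiodic arms, a rigid budget additionally costs the reward of a bounded number of arms. Self-loops, or a tolerance of one activation, remove that cost.

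Several limitations remain. We do not claim that the dependence on $S$, $p$ and $\tau$ is optimal, and our constants in settings I and IV are exponentially large. `CLOVI` needs an upper bound on $C_0$, although $C=\ln T$ works for all large $T$. Its planning step takes exponential time when the number of types grows with $N$. Finally, we do not know whether the dependence on $1/\alpha$ in setting I can be made polynomial.

## Appendix A. Proof of Theorem 1: construction of the repair schemes

We use two conventions.

*Tokens.* At each step, we give *tokens* to exactly $M$ arms, including all arms whose twin is active, by a fixed rule applied to the virtual action. If the budget is exact, the token holders are the arms with an active twin. A set of arms is *mixed* at a step if it contains both a holder and a non-holder.

*Undisturbed round.* This is the round replayed with the same randomness and no move of the adversary. We bound failure probabilities in it. The virtual trajectory is independent of the random choices of the scheme and of the private noise, so we may condition on all of it.

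### A.1 Settings II and III

Let $L:=8K\tau$, and divide each round into $8K$ slots of $\tau$ steps. To *steer* an arm during a slot is to make it free and run its rendezvous policy until it meets its twin or the slot ends. It is then tied. By Definition 2, applied to the trajectory of the twin, steering fails with probability at most $1/8$.

**Case $m\ge4K$.** Let $q:=\lfloor m/(4K)\rfloor$, so that $m\le8Kq$. First assign to each mismatched arm a distinct pair consisting of a team number in $\{1,\dots,q\}$ and a slot. Then draw $q$ disjoint teams of $K$ arms uniformly among all $N$ arms. Their members are the *helpers*, and there are at most $m/4$ of them. Release the helpers and the mismatched arms. A mismatched arm that is drawn as a helper gives up its slot.

Helpers are free, and by default a helper is active exactly when it holds a token. All other arms are tied by default. The default joint action belongs to $\mathbb A$.

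Each remaining mismatched arm is steered during its slot, as long as its team is mixed. If the team is not mixed at some step, the attempt is abandoned. When the steered arm needs the action opposite to that of its twin, one helper of its team switches in the other direction. This is possible because the team is mixed and serves one arm at a time. The number of active arms is unchanged, so the action stays in $\mathbb A$.

Each team is a uniform $K$-subset of the arms. At a given step it fails to be mixed with probability at most
$$(1-M/N)^K+(M/N)^K\le2e^{-\alpha K}\le1/(8\tau).$$
Thus, in the undisturbed round, a given mismatched arm is a non-helper that ends the round mismatched with probability at most $1/8+1/8$.

The trajectory of a non-helper depends only on the virtual trajectory, the teams, its own randomness and the moves applied to it. So each move changes the outcome of at most one non-helper. Counting all helpers as mismatched, we get
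$$\mathbb Em'\le m/4+m/4+\mathbb ED.$$

**Case $m<4K$.** Release only the mismatched arms. In setting II, keep all arms tied, so that $m'\le m+D\le m/2+2K+D$. In setting III, steer the mismatched arms in distinct slots, without helpers. The action differs from the virtual one in at most one coordinate, so it lies in $\mathbb A^+$, and $\mathbb Em'\le m/8+\mathbb ED$.

We have a repair scheme with $\kappa=5/4$, where $b=2K$ in setting II and $b=0$ in setting III. Since $3\kappa^2L\le40K\tau$, Lemma 2 concludes. ∎

### A.2 Setting I

Let $G\ge2$ be the smallest integer such that $32SG^2(1-\alpha)^{G-1}\le1$. Put
$$w:=2GS,\qquad\theta:=\big(p^{2G}/(2G)\big)^{w},\qquad\ell:=2\lceil\theta^{-1}\ln(8G)\rceil.$$
A round consists of $\ell$ windows of $w$ steps, so $L=\ell w$.

At the start of a round, partition the arms uniformly at random into groups of fixed sizes between $G$ and $2G$. If $N<G$, use a single group. Release every group that contains a mismatched arm.

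In a released group, all arms are free until the first time they all match their twins simultaneously. From then on they are tied. While free, the group activates a uniform subset of its members whose size is its number of tokens. The joint action therefore belongs to $\mathbb A$.

Fix a mismatched arm $i$, and consider its group in the undisturbed round. Call a window *good* if the group is mixed at each of its steps.

*Most windows are good.* A group containing all the arms is always mixed. Otherwise, the other members form a uniform subset of at least $G-1$ of the remaining arms. At each step, at least a fraction $\alpha$ of the remaining arms have the token status opposite to that of $i$. A window is thus bad with probability at most $w(1-\alpha)^{G-1}\le1/(16G)$. By Markov's inequality, more than half of the windows are bad with probability at most $1/(8G)$.

*A good window succeeds with probability at least $\theta$.* For each member of the group, take a path of length at most $S-1$ in the graph of Definition 1, from its current state to the state of its twin at the end of the window. Consider the event that the members traverse these paths one after another while the others stay in place, and that all then stay in place until the window ends. This fits in $w$ steps.

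Because the group is mixed, the moving arm receives the action it needs with probability at least $1/(2G)$. Whatever actions the others receive, all the prescribed transitions of that step then occur with probability at least $p^{2G}$. The event thus has probability at least $\theta$, from any starting configuration. If the group matches its twins earlier, it is tied and remains matched.

The group therefore ends the undisturbed round unmatched with probability at most
$$1/(8G)+(1-\theta)^{\ell/2}\le1/(4G).$$
An unmatched group contributes at most $2G$ to $m'$, and each move of the adversary affects only one group. Hence $\mathbb Em'\le m/2+2G\,\mathbb ED$. This is an $(L,2G,0)$-repair scheme, and Lemma 2 concludes. ∎

### A.3 Setting IV

Release only the mismatched arms. Each is free and passive until it meets its twin, and is then tied. This respects the constraint $\sum_ia_i\le M$.

Fix an arm, and let $F_0$ be the recurrent class of its matrix $P^0$. Define $F_{k+1}$ by adding to $F_k$ the states from which both actions enter $F_k$ with positive probability. Suppose that this sequence stabilizes at a proper subset of $\mathcal S$. Then every state outside it has an action that surely stays outside. Playing these actions, and being passive elsewhere, gives two recurrent classes, a contradiction. So $F_S=\mathcal S$. Whatever its actions, the twin therefore visits $F_0$ within $S$ steps with probability at least $p^S$.

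By aperiodicity and Wielandt's bound $(S-1)^2+1$ on the exponent of a primitive matrix, $(P^0)^t(s,s')\ge p^{S^2}$ for all $s\in\mathcal S$, $s'\in F_0$ and $t\ge S^2$. In the undisturbed round, each block of $S^2+S$ steps thus produces a meeting with probability at least $p^{S^2+S}$.

With $L:=(S^2+S)\lceil p^{-S^2-S}\rceil$, an arm fails to meet its twin with probability at most $1/e$. Each move affects one arm, so this is an $(L,1,0)$-repair scheme. ∎

## Appendix B. The number of steps of `EWISC`

`EWISC` [2] subtracts a penalty $\lambda$ from the active rewards of a unichain arm. Starting from the always-active policy, it lists the Bellman-optimal policies as $\lambda$ grows. The authors of [2] bound its number of steps by $2^S$ and ask whether this is tight. Our answer uses the folding idea behind exponential examples in parametric linear programming [15]. See [16] for a related lower bound for MDPs.

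**Theorem 7.** *For every $S\ge3$, some $S$-state arm with positive transition matrices makes `EWISC` perform at least $2^{S-2}$ steps.*

*Proof.* The states are $0$, $z$ and $1,\dots,S-2$. State $0$ is absorbing with zero rewards. Under both actions, $z$ stays in place with probability $3/5$ and otherwise moves to $0$. Its rewards are $r^1_z=0$ and $r^0_z=-1$.

State $k\ge1$ has rewards $r_k^0=-r^1_k=\xi_k/2$, where $\xi_1=-1/2$ and $\xi_k=8^{1-k}/2$ for $k\ge2$. Let $\bar P_k$ be the average of its two transition rows. State $1$ moves to $0$ under both actions. For $k\ge2$, with $\delta_s$ the point mass at $s$, set
$$P^1_k=\tfrac12(\delta_{k-1}+\delta_0),\qquad P^0_k=\tfrac12(\bar P_{k-1}+\delta_z).$$

For $\lambda\in(0,1)$, the optimal gain is $0$. The passive action is strictly better in state $0$, and the active one in $z$. The optimal bias satisfies $h_0=0$ and $h_z=-5\lambda/2$. Let $\Delta_k$ be the advantage of the active action over the passive one in state $k$. Bellman's equation reads $h_k=-\lambda/2+\bar P_kh+|\Delta_k|/2$. Hence $\Delta_1=1/2-\lambda$ and, for $k\ge2$,
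$$\Delta_k=-\xi_k-\lambda+\tfrac12(h_{k-1}-\bar P_{k-1}h)-\tfrac12h_z=\tfrac14|\Delta_{k-1}|-\xi_k.$$
The numbers $f_k:=2\cdot8^{k-1}\Delta_k$ satisfy $f_1=1-2\lambda$ and $f_k=2|f_{k-1}|-1$. The map $f\mapsto2|f|-1$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. So every pattern of strict signs of $(\Delta_1,\dots,\Delta_{S-2})$ occurs on some interval of penalties.

A unichain policy is the unique Bellman-optimal policy if and only if its advantages are positive in its active states and negative elsewhere [17, Lemma 2(iii)]. We thus have $2^{S-2}$ policies that `EWISC` must list, none of which is always active. These finitely many strict inequalities persist when each transition row is mixed with a small enough multiple of the uniform distribution. ∎

## References

[1] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.

[2] J. Charles-Rebuffé, N. Gast, B. Gaujal. Model-based learning of Whittle indices. arXiv, November 2025.

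[3] R. Weber, G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 1990.

[4] K. Khun. *Indexability and learning algorithms for Markovian bandits*. PhD thesis, Univ. Grenoble Alpes, 2023.

[5] N. Akbarzadeh, A. Mahajan. On learning Whittle index policy for restless bandits with scalable regret. *IEEE Trans. Control Netw. Syst.*, 2023.

[6] K. Wang, L. Xu, A. Taneja, M. Tambe. Optimistic Whittle index policy: online learning for restless bandits. *AAAI*, 2023.

[7] G. Xiong, S. Wang, J. Li. Learning infinite-horizon average-reward restless multi-action bandits via index awareness. *NeurIPS*, 2022.

[8] T. Wu, M. Zurek, W. Wang, Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[9] N. Gast, B. Gaujal, C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*, 2023.

[10] T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

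[11] Z. Xu, A. Tewari. Reinforcement learning in factored MDPs: oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. *NeurIPS*, 2020.

[12] A. Rosenberg, Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. *NeurIPS*, 2021.

[13] R. Fruit, M. Pirotta, A. Lazaric, R. Ortner. Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*, 2018.

[14] Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.

[15] K. G. Murty. Computational complexity of parametric linear programming. *Math. Programming*, 1980.

[16] Markov decision processes have exponential straight line complexity. arXiv:2612.34243, 2026.

[17] N. Gast, B. Gaujal, K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. *Math. Methods Oper. Res.*, 2023.
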